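\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\Ecal{\mathcal E}
\def\Fcal{\mathcal F}
\def\Hcal{\mathcal H}

\begin{document}
\title{A Short Proof of the Optimal Detection Rates\\ for Very Short Signal Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Yuan (2014) determined how strong a very short signal segment must be for it to be detected in Gaussian noise, when the signal has a known shape, is arbitrary, or is H\"older smooth. We give a short, self-contained proof of the three rates, for the same detectors. In the smooth case one must show that binning preserves a fixed share of the energy of the signal. We obtain this by treating each bin average as a value of the signal and interpolating at these values. The lower bounds need only the variance of an average of independent variables. We also correct the smooth rate in one regime, where it holds for the sampled amplitude but fails for the integral amplitude.
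\end{abstract}

\noindent{\bf Keywords:} H\"older class, interpolation, minimax testing, scan statistics, signal detection.

\noindent{\bf AMS Subject Classification:} Primary: 62G10; Secondary: 62G20, 60G35.

\section{Introduction}

A copy number variant in a genome, or the transit of a planet in a light curve, affects a short stretch of a long and noisy record at a position that is not known beforehand. When the signal is constant on that stretch, the limits of detection are well understood; see Arias-Castro, Donoho and Huo (2005), Jeng, Cai and Li (2010) and Chan and Walther (2013). Cai and Yuan (2014) extended the theory to signals of known shape, to arbitrary signals and, in their principal result, to smooth signals. The purpose of this paper is to derive their rates by a simpler argument.

\subsection{The Detection Problem}

We observe $X_i=\mu_i+\epsilon_i$ for $1\le i\le n$, with independent $N(0,\sigma^2)$ errors and known $\sigma$. After rescaling, $\sigma=1$. The null hypothesis $H_0$ says that every $\mu_i$ is zero. Under the alternative,
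$$
\mu_i=f((i-a)/d)\qquad\text{for } a<i\le a+d,
$$
and $\mu_i=0$ elsewhere. Here $a$ is unknown and $f$ belongs to a class $\Fcal$ of functions on $[0,1]$. Throughout, $d\to\infty$ with $n$, and $d<n^\xi$ for a fixed $\xi<1$. We write
$$\lambda=\log n.$$

The risk of a test $\Delta$ is $\bP_0(\Delta=1)+\sup_{f\in\Fcal,\,a}\bP_{f,a}(\Delta=0)$. A test is \emph{consistent} for $\Fcal$ if its risk tends to $0$, and $\Fcal$ is \emph{undetectable} if the infimum of the risk over all tests tends to $1$. Cai and Yuan use two measures of signal strength, the integral amplitude and the sampled amplitude:
$$
A(f)=\Big(\int_0^1f^2\Big)^{1/2},\qquad A_d(f)=\Big(\frac1d\sum_{i=1}^df^2(i/d)\Big)^{1/2}.
$$
We state lower bounds for signals whose amplitude equals a given value. They then hold also for the classes with amplitude at most, or at least, that value.

The parameters $\sigma$ and $\xi$, the smoothness $\alpha$, and a number $\delta>0$ used in the thresholds are held fixed. Constants may depend on them and on the H\"older radius $M$, but not on $n$, $d$, $a$ or $f$. The constants in the proofs of Cai and Yuan have the same dependence, although their statements mention only $M$.

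\subsection{Summary of Results}

Theorems \ref{th:known}--\ref{th:upper} below correspond to Theorems 1--4 of Cai and Yuan. All three rates have the form
$$
(\lambda/d)^{1/2}+(\lambda\tau)^{1/4}d^{-1/2},
$$
with $\tau=0$ for a known shape, $\tau=d$ for arbitrary signals, and $\tau=\min\{(d^2/\lambda)^{1/(4\alpha+1)},d\}$ for signals of smoothness $\alpha$. The proof differs from the original in three places.

The main difference is in the upper bound for smooth signals. The detector sees only bin averages. For $\alpha>1$, step functions with bins of width $h$ do not approximate $f$ to order $h^\alpha$, yet the averages must be shown to retain a fixed fraction of the amplitude up to an error of that order. Cai and Yuan quote this inequality from Ingster (1993). Proofs for cell integrals, valid in any dimension, are given by Arias-Castro, Pelletier and Saligrama (2018, Lemma 3) and, in $L_1$, by Kim (2026, Lemma S.6). They show that averaging over sufficiently fine cells is stable on polynomials, and transfer this to $f$ by Taylor approximation on coarser blocks. On the line, the averaging operator need not be studied at all. By the intermediate value theorem a bin average \emph{is} a value of $f$, and values taken from alternate bins are well separated, so Lagrange's formula bounds $f$ pointwise. This applies directly to the discrete sums used by the detector, and it controls both amplitudes at once.

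Second, the original lower bounds for arbitrary and smooth signals mix over overlapping segments, and each requires the distribution of the overlap. We use disjoint segments, as Cai and Yuan do for a known shape. The likelihood ratio is then an average of independent variables, and both overlap calculations disappear. Third, one application of Chebyshev's inequality gives the power of both quadratic detectors, in place of three tail estimates for each.

The tools themselves are classical. Disjoint placement is standard for scan statistics (see, e.g., Chan and Walther, 2013). Bumps with random signs and the second moment formula come from Ingster (1993) and Ingster and Suslina (2003), and the $\chi^2$ estimate from Laurent and Massart (2000). Replacing a bin average by a point value is the usual treatment of histograms when $\alpha\le1$ (see, e.g., Castillo, 2024). Bounds on a smooth function in terms of its values at scattered points are known in numerical analysis as sampling inequalities (see Rieger, Schaback and Zwicknagl, 2010). We have not seen these last two ideas combined to prove Ingster's inequality for general $\alpha$.

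Sections \ref{sec:known}, \ref{sec:arb} and \ref{sec:smooth} describe the detectors and state the results. Section \ref{sec:disc} contains further remarks. The proofs are in Section \ref{sec:proof}, with the interpolation argument in the Appendix. They use no result from the papers cited.

\section{Signals of Known Shape}
\label{sec:known}

Let $f_0$ be a known function with $A(f_0)=1$ and $A_d(f_0)\to1$. The second condition, which the original proof also uses, holds whenever $f_0$ is Riemann integrable. For a segment $(j,k]$, put $w_i=f_0((i-j)/(k-j))$ and
$$
L_{jk}=\Big(\sum_{j<i\le k}w_i^2\Big)^{-1/2}\sum_{j<i\le k}w_iX_i,
$$
with $L_{jk}=0$ if all the weights vanish. The \emph{linear scan} rejects $H_0$ if $L_{jk}\ge2\sqrt{(1+\delta)\lambda}$ for some $0\le j<k\le n$.

\begin{theorem}
\label{th:known}
Let $\gamma=(\lambda/d)^{1/2}$. There are constants $\overline c,\underline c>0$ such that the linear scan is consistent for $\{\rho f_0:\rho\ge\overline c\gamma\}$, while $\{\underline c\gamma f_0\}$ is undetectable.
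\end{theorem}

\section{Arbitrary Signals}
\label{sec:arb}

Without a template, the observations are squared before they are summed. Put
$$
u_l=4(1+\delta)\big(\sqrt{l\lambda}+\lambda\big).
$$
The \emph{quadratic scan} rejects $H_0$ if $\sum_{j<i\le k}(X_i^2-1)\ge u_{k-j}$ for some segment $(j,k]$. This is the test based on $Q_n$ in Cai and Yuan.

\begin{theorem}
\label{th:arb}
Let $\gamma=(\lambda/d)^{1/2}+(\lambda/d)^{1/4}$. There are constants $\overline c,\underline c>0$ such that the quadratic scan is consistent for $\{f:A_d(f)\ge\overline c\gamma\}$, while $\{f:A_d(f)=\underline c\gamma\}$ is undetectable.
\end{theorem}

\section{Smooth Signals}
\label{sec:smooth}

Fix $\alpha,M>0$ and let $r=\lfloor\alpha\rfloor$. The class $\Hcal_\alpha(M)$ consists of the $r$ times differentiable functions on $[0,1]$ with
$$
|f^{(r)}(x)-f^{(r)}(x')|\le M|x-x'|^{\alpha-r}\qquad\text{for all }x,x'.
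$$
No bound is placed on lower derivatives. For integer $\alpha$, the proofs apply unchanged under the convention $r=\alpha-1$. The rate is now
\begin{equation}
\label{eq:rate}
\gamma=(\lambda/d)^{1/2}+\min\Big\{d^{-\frac{2\alpha}{4\alpha+1}}\lambda^{\frac{\alpha}{4\alpha+1}},\ (\lambda/d)^{1/4}\Big\}.
\end{equation}

\begin{theorem}
\label{th:lower}
With $\gamma$ as in \eqref{eq:rate}, there is a constant $\underline c>0$ such that both $\{f\in\Hcal_\alpha(M):A(f)=\underline c\gamma\}$ and $\{f\in\Hcal_\alpha(M):A_d(f)=\underline c\gamma\}$ are undetectable.
\end{theorem}

The matching detector sums within bins and squares across them. For a candidate segment of length $D$, put
\begin{equation}
\label{eq:bins}
l_*=\min\Big\{D,\ \max\big\{\lambda,(D^2/\lambda)^{\frac1{4\alpha+1}}\big\}\Big\},\qquad m=\lceil D/l_*\rceil,\qquad l=\lceil D/m\rceil.
\end{equation}
Cut the segment into consecutive bins $B_1,\ldots,B_l$ of $m$ points each, the last possibly shorter, and let $Y_s=|B_s|^{-1/2}\sum_{i\in B_s}X_i$. We call a bin \emph{full} if it has $m$ points. The \emph{hybrid scan} rejects $H_0$ if $\sum_{s=1}^l(Y_s^2-1)\ge u_l$ for some segment. This is the test based on $W_n$ in Cai and Yuan: $l_*$ collects in one formula their choices of the number of bins, and we have made the rounding explicit.

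\begin{theorem}
\label{th:upper}
With $\gamma$ as in \eqref{eq:rate}, there is a constant $\overline c>0$ such that the hybrid scan is consistent for the class of all $f\in\Hcal_\alpha(M)$ satisfying
$$
A_d(f)\ge\overline c\gamma\qquad\text{or}\qquad A(f)\ge\overline c\max\{\gamma,d^{-\alpha}\}.
$$
The maximum equals $\gamma$ whenever $d^{1-4\alpha}\le\lambda$, and so for every $d$ when $\alpha\ge1/4$.
\end{theorem}

Cai and Yuan state this result for $A(f)\ge\overline c\gamma$, without the term $d^{-\alpha}$. The two statements agree up to constants when $d^{1-4\alpha}=O(\lambda)$, since $d^{-\alpha}/\gamma\asymp(d^{1-4\alpha}/\lambda)^{1/4}$ for $d^{1-4\alpha}>\lambda$. Outside that range the extra term is necessary. Indeed, for $\alpha<1/4$ the function
$$
f(x)=\pi^{-1}Md^{-\alpha}\sin(\pi dx)
$$
lies in $\Hcal_\alpha(M)$, because $|\sin\pi y-\sin\pi y'|\le\pi\min\{1,|y-y'|\}\le\pi|y-y'|^\alpha$. It has $A(f)=Md^{-\alpha}/(\pi\sqrt2)$ and vanishes at every point $i/d$, so no test can detect it. Thus the optimal rate is always $\gamma$ for the sampled amplitude, and $\max\{\gamma,d^{-\alpha}\}$ for the integral amplitude.

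\section{Discussions}
\label{sec:disc}

None of the three detectors uses $d$. The power calculations involve only the observations on the signal segment, so they remain valid when other segments also carry signal.

The argument also covers the variant in Theorem 5 of Cai and Yuan, which assumes $d=O(\lambda^{2\alpha_0+1})$, scans only such lengths, and takes $l_*=\min\{D,\lceil\lambda\rceil\}$. There $u_l=O(\lambda)$, and $(m/d)^\alpha\le(m/d)^{\alpha_0}=O((\lambda/d)^{1/2})$ for every $\alpha\ge\alpha_0$. Lemmas \ref{le:scan} and \ref{le:bins} below therefore give the rate $(\lambda/d)^{1/2}$ without knowledge of $\alpha$. The constant obtained in this way is uniform for $\alpha$ in bounded sets; we do not claim a single constant for all $\alpha$.

\section{Proofs}
\label{sec:proof}

We take $n$ large throughout, and put $\kappa=(1-\xi)/2$.

\subsection{Signals of known shape}

\subsubsection{Lower bound}

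All the lower bounds come from one criterion.

\begin{lemma}
\label{le:mix}
Let $f$ be a random element of $\Fcal$ taking finitely many values, let $v=(f(i/d))_{i=1}^d$, and let $v'$ be an independent copy of $v$. If $\bE e^{\langle v,v'\rangle}\le n^\kappa$ for all large $n$, then $\Fcal$ is undetectable.
\end{lemma}

\begin{proof}
Place $v$ on one of $N=\lfloor n/d\rfloor$ disjoint segments, chosen uniformly. If $X^{(j)}$ is the data on the $j$th segment, the likelihood ratio is
$$
\Lambda=\frac1N\sum_{j=1}^N\bE_v\exp\big(\langle v,X^{(j)}\rangle-\|v\|^2/2\big).
$$
Under $H_0$ the summands are independent, with mean $1$ and second moment $\bE e^{\langle v,v'\rangle}$. Hence the risk of any test $\Delta$ is at least
\[
\bE_0[\Delta+(1-\Delta)\Lambda]\ge1-\bE_0|\Lambda-1|\ge1-(n^\kappa/N)^{1/2}\to1.\qedhere
\]
\end{proof}

For nonrandom $f$ the criterion reads $dA_d^2(f)\le\kappa\lambda$. It holds for $f=\underline c\gamma f_0$ if $\underline c^2<\kappa$.

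\subsubsection{Upper bound}

There are at most $n^2$ segments. Under $H_0$ each $L_{jk}$ reaches the threshold with probability at most $n^{-2(1+\delta)}$, so the type I error is at most $n^{-2\delta}$. On the signal segment the statistic is normal with variance $1$ and mean at least $\overline c\sqrt\lambda\,A_d(f_0)$. Any $\overline c>2\sqrt{1+\delta}$ thus gives Theorem \ref{th:known}.\qed

\subsection{Arbitrary signals}

\subsubsection{Lower bound}

Give the values $f(i/d)$ independent fair signs and the common modulus $\rho=\underline c\gamma$, with $\underline c\le1$. We have $\cosh x\le\exp(\min\{x,x^2/2\})$ for $x\ge0$, and $\min\{\gamma^2,\gamma^4\}\le16\lambda/d$. Therefore
$$
\bE e^{\langle v,v'\rangle}=(\cosh\rho^2)^d\le\exp\big(d\min\{\rho^2,\rho^4\}\big)\le n^{16\underline c^2},
$$
and Lemma \ref{le:mix} applies when $16\underline c^2\le\kappa$.

\subsubsection{Upper bound}

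The quadratic scan is the hybrid scan with bins of one point, so we treat them together. Call $\Ecal=\sum_{s=1}^l(\bE Y_s)^2$ the \emph{energy} of a segment.

\begin{lemma}
\label{le:scan}
For any nonrandom choice of bins, the type I error of the scan is at most $n^{-2\delta}$. If some segment with $l$ bins has energy $\Ecal\ge2u_l$, the scan accepts $H_0$ with probability at most $3/\lambda$.
\end{lemma}

\begin{proof}
Fix a segment and let $T=\sum_s(Y_s^2-1)$. With $z=\sqrt\lambda/(\sqrt l+2\sqrt\lambda)$,
$$
\log\bE_0e^{zT}=-lz-\frac l2\log(1-2z)\le\frac{lz^2}{1-2z}=z\sqrt{l\lambda}\le zu_l-2(1+\delta)\lambda.
$$
So $\bP_0(T\ge u_l)\le n^{-2(1+\delta)}$, and a union bound gives the first claim. In general $T$ has mean $\Ecal$ and variance $2l+4\Ecal$. If $\Ecal\ge2u_l\ge8(\sqrt{l\lambda}+\lambda)$, Chebyshev's inequality gives $\bP(T<u_l)\le4(2l+4\Ecal)/\Ecal^2\le3/\lambda$.
\end{proof}

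For the quadratic scan, the signal segment has $l=d$ and $\Ecal=dA_d^2(f)\ge\overline c^2(\lambda+\sqrt{d\lambda})$. Taking $\overline c^2=8(1+\delta)$ gives Theorem \ref{th:arb}.\qed

\subsection{Smooth signals}

Put
$$
t=(d^2/\lambda)^{\frac1{4\alpha+1}},\qquad\tau=\min\{t,d\},\qquad\eta=(\lambda\tau)^{1/4}d^{-1/2}.
$$
Since $\lambda t^{4\alpha+1}=d^2$, we have
\begin{equation}
\label{eq:eta}
\gamma=(\lambda/d)^{1/2}+\eta,\qquad\text{and}\qquad\eta\le\tau^{-\alpha}\ \text{ with equality if }t\le d.
\end{equation}
The condition $t\le d$ is the same as $d^{1-4\alpha}\le\lambda$. It implies $d^{-\alpha}\le t^{-\alpha}=\eta\le\gamma$, which is the last assertion of Theorem \ref{th:upper}. Below we rescale the signal segment to $(0,1]$. The $s$th full bin of $m$ points then becomes the interval $((s-1)h,sh]$, where $h=m/d$.

\subsubsection{Lower bound}

If $\tau\le\lambda$, then $d\gamma^2\le4\lambda$. The constant function $\underline c\gamma$ belongs to $\Hcal_\alpha(M)$, and it meets the criterion of Lemma \ref{le:mix} when $4\underline c^2\le\kappa$.

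Now let $\tau>\lambda$, so that $\gamma\le2\eta$. Use bins of $m=\lceil d/\tau\rceil\le2d/\tau$ points. Fix a $C^\infty$ function $\varphi:\bR\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$. With an independent fair sign $\theta_s$ for each bin, let
$$
g(y)=\sum_s\theta_s\varphi(y-s+1),\qquad f(x)=\rho\,g\Big(\frac{dx-1/2}{m}\Big).
$$
The modulus $|f|$ does not depend on the signs. In each full bin it equals $\rho$ on at least a quarter of the length and at no fewer than a quarter of the sampling points. Full bins cover at least half of $(0,1]$, so both amplitudes are at least $\rho/3$. Choose $\rho$ to make the amplitude under consideration equal to $\underline c\gamma$. Then $\rho\le6\underline c\eta$.

Let $C_\varphi=2\max\{\|\varphi^{(r)}\|_\infty,\|\varphi^{(r+1)}\|_\infty\}$. As the bumps do not overlap,
$$
|g^{(r)}(y)-g^{(r)}(y')|\le C_\varphi\min\{1,|y-y'|\}\le C_\varphi|y-y'|^{\alpha-r}.
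$$
By \eqref{eq:eta}, the H\"older constant of $f$ is thus at most $C_\varphi\rho(d/m)^\alpha\le6C_\varphi\underline c\,\eta\tau^\alpha\le6C_\varphi\underline c$.

Finally, let $e_s$ be the sum of $f^2(i/d)$ over the $s$th bin. Then $\langle v,v'\rangle=\sum_s\theta_s\theta_s'e_s$, with $e_s\le m\rho^2$ and $\sum_se_s\le d\rho^2$. Hence
$$
\bE e^{\langle v,v'\rangle}=\prod_s\cosh e_s\le\exp(md\rho^4/2)\le\exp(d^2\rho^4/\tau)\le n^{(6\underline c)^4}.
$$
Theorem \ref{th:lower} follows from Lemma \ref{le:mix} once also $6C_\varphi\underline c\le M$ and $(6\underline c)^4\le\kappa$.\qed

\subsubsection{Upper bound}

Smoothness enters only through the next lemma, which is proved in the Appendix.

\begin{lemma}
\label{le:bins}
Let $f\in\Hcal_\alpha(M)$ and $K=4r+2$. If $h=m/d\le1/K$, the energy of the signal segment satisfies
$$
\max\{A^2(f),A_d^2(f)\}\le K^{2r+2}\,\Ecal/d+2M^2(Kh)^{2\alpha}.
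$$
\end{lemma}

On the signal segment, \eqref{eq:bins} gives $\tau\le l_*\le\max\{\lambda,\tau\}$, $l\le2l_*$ and $h\le2/l_*$. Consequently $\sqrt{l\lambda}+\lambda\le3(\lambda+\sqrt{\lambda\tau})\le3d\gamma^2$, and by Lemma \ref{le:scan} it is enough to prove
\begin{equation}
\label{eq:goal}
\Ecal/d\ge24(1+\delta)\gamma^2.
\end{equation}
Since $l_*\ge\min\{d,\lambda\}\to\infty$, Lemma \ref{le:bins} applies and yields
\begin{equation}
\label{eq:energy}
K^{2r+2}\,\Ecal/d\ge\max\{A^2(f),A_d^2(f)\}-2M^2(2K)^{2\alpha}\tau^{-2\alpha}.
\end{equation}
Take $\overline c$ large. If $t\le d$, then $\tau^{-\alpha}\le\gamma$ by \eqref{eq:eta}, so \eqref{eq:energy} gives \eqref{eq:goal} under either hypothesis of the theorem. If $t>d$, then $\tau^{-\alpha}=d^{-\alpha}$, so \eqref{eq:energy} gives \eqref{eq:goal} under the hypothesis on $A(f)$. In this case also $m=1$, so $\Ecal/d=A_d^2(f)$ and the hypothesis on $A_d(f)$ gives \eqref{eq:goal} directly. This proves Theorem \ref{th:upper}.\qed

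\section*{Appendix}
\subsection*{Proof of Lemma \ref{le:bins}}

As $f$ is continuous, the average of its $m$ sampled values in the $s$th full bin equals $f(x_s)$ for some point $x_s$ of that bin. Thus $(\bE Y_s)^2=mf^2(x_s)$, and summing over full bins gives
\begin{equation}
\label{eq:ivt}
h\sum_sf^2(x_s)\le\Ecal/d.
\end{equation}

Divide $(0,1]$ into blocks of $2r+1$ consecutive full bins, attaching what is left over to the last block. Each block $I$ has length $|I|\le Kh$. Let $z_0,\ldots,z_r$ be the points $x_s$ in its bins number $1,3,\ldots,2r+1$, and let $p$ be the polynomial of degree at most $r$ that agrees with $f$ at these points. They are at least $h$ apart, so for $x\in I$,
$$
|p(x)|=\Big|\sum_{j=0}^rf(z_j)\prod_{i\ne j}\frac{x-z_i}{z_j-z_i}\Big|\le K^r\sum_{j=0}^r|f(z_j)|.
$$
The difference $w=f-p$ has $r+1$ zeros in $I$. By Rolle's theorem, each of $w,w',\ldots,w^{(r)}$ has a zero there. Since $p^{(r)}$ is constant, it follows that $|w^{(r)}|\le M|I|^{\alpha-r}$ on $I$, and $r$ applications of the mean value theorem give $|w|\le M|I|^\alpha$. Using $f^2\le2p^2+2w^2$, the Cauchy--Schwarz inequality and $2(r+1)\le K$, we get
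\begin{equation}
\label{eq:sup}
\sup_If^2\le K^{2r+1}\sum_{j=0}^rf^2(z_j)+2M^2(Kh)^{2\alpha}.
\end{equation}

A block $I$ contains exactly $d|I|$ sampling points, so both $A^2(f)$ and $A_d^2(f)$ are at most $\sum_I|I|\sup_If^2$. Multiply \eqref{eq:sup} by $|I|$ and sum over the blocks. The lemma follows from $|I|\le Kh$, $\sum_I|I|=1$ and \eqref{eq:ivt}.\qed

\end{document}
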